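# Product Kernels in Blackbox Gaussian Process Inference: Log Determinants Can Need Nearly √n Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Blackbox methods estimate the marginal likelihood of a Gaussian process from products with its kernel matrix. At a fixed condition number and a fixed accuracy per data point, the number of products does not grow with the number $n$ of points. We show that this guarantee cannot be extended to entrywise products of blackbox kernels.

Let $K=A\circ B$, where $A$ and $B$ are positive semidefinite with unit diagonal and $\|K\|\le2$. Fix a noise level $\sigma\le1$ and an accuracy $\epsilon\le\sigma^2$ for which $p=\sigma^{-1}\log(1/\epsilon)$ exceeds an absolute constant, and let $n$ be large. Then $O(p)$ products with $K$ estimate $\log|K+\sigma^2I|$ to within $\epsilon n$. If only products with $A$ and $B$ are available, we prove that the worst-case number required is $n^{1/2-\Theta(1/p)}$. The lower bound holds for all adaptive randomized algorithms, even when $A$ is known. Both bounds also hold for the marginal likelihood itself.

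## 1 Introduction

Gaussian process (GP) models are usually built by adding and multiplying simple kernels. Modular software should therefore let a user implement each simple kernel once, and derive inference for the combinations.

The Blackbox Matrix-Matrix (BBMM) framework of Gardner et al. [1] goes a long way toward this goal. It reduces inference to multiplication with the kernel matrix and its derivative. Its log determinant guarantee [1, Theorem 2], taken from [2], depends on the condition number and the accuracy but not on $n$. Sums and matrix products inherit a multiplication routine from their parts.

Multiplying two kernel *functions*, however, gives the entrywise product $A\circ B$, for which there is no such rule. Here [1] refers to SKIP [3], which assumes that the factors are nearly low rank. One might hope to drop that assumption, since a likelihood is a single number and need not require an accurate product with $A\circ B$. We determine how far this hope can be realized. Our contributions, under the assumptions in the abstract, are the following.

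1. We prove that estimating the log determinant to within $\epsilon n$ takes at least $n^{1/2-500/p}$ products with the factors in the worst case. Here $p$ has the order of the BBMM iteration bound. The same holds for the data-fit term, the trace term of the noise derivative, and the marginal likelihood. The bound applies even at condition number at most $3$.

2. We derive this from a lower bound of independent interest, for testing whether a product of a constant number of orthogonal blackboxes has large trace.

3. We give an algorithm that uses at most $n^{1/2-1/(80p)}$ products, with no rank assumption. Thus both the limiting exponent $1/2$ and the order $1/p$ of the correction are optimal.

## 2 Related Work

**Blackbox GP inference** rests on conjugate gradients and stochastic Lanczos quadrature [1, 2]. Wenger et al. [4] sharpen the guarantees by using the preconditioner to reduce variance. These analyses assume a blackbox for the whole kernel. SKIP [3] builds an approximate one from low-rank Lanczos decompositions of the factors.

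**Matrix-vector lower bounds** are known for linear systems with a single blackbox [5, 6, 7]. At fixed condition number and accuracy they cannot grow with $n$. Amsel et al. [8] determine the cost of recovering $A\circ B$ for a known sparsity pattern $A$, where the output is a whole matrix. Meyer, Swartworth and Woodruff [9] study trace estimation when queries must be Kronecker products. Our queries are unrestricted and our output is a scalar. We know of no earlier lower bound for our problem that grows with $n$.

**Exponents with a $1/p$ correction** arise in estimating spectral moments from samples [10] and in the classical query complexity of iterated Forrelation [11, 12]. Both suggested the form of our result. The Forrelation bounds do not transfer, because their unknown matrices are diagonal and one product reveals a diagonal matrix. Our testing problem is closer to trace estimation with one clean qubit [13].

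**Borrowed techniques.** We encode a matrix product by a block shift, as in the clock construction of [14]. We condition Haar matrices on adaptive products as in [15], and use a quantitative form of the fact that a generic rotation entangles every product vector [16]. Splitting a random walk into halves to bound its density from below follows Aldous and Diaconis [17]. The algorithm combines stochastic diagonal estimation [18] with randomized multilevel sums [19].

## 3 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $|M|$ for the determinant. A *Haar* matrix is a uniformly random orthogonal matrix. A *frame* is a matrix with orthonormal columns. We identify $\mathbb R^{m^2}$ with the $m\times m$ matrices, so that $U\otimes I$ acts by left multiplication with $U$ and every vector has a rank.

**Inference terms.** A pair $(A,B)$ of $n\times n$ matrices is *admissible* if both are positive semidefinite with unit diagonal and $K=A\circ B$ has norm at most $2$. Then $\widehat K=K+\sigma^2I$ has condition number at most $1+2/\sigma^2$. For labels $\mathbf y\in\{\pm1\}^n$, the *inference terms* are
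$$
\log|\widehat K|,\qquad \operatorname{Tr}\widehat K^{-1},\qquad \mathbf y^\top\widehat K^{-1}\mathbf y,\qquad \log|\widehat K|+\mathbf y^\top\widehat K^{-1}\mathbf y .
$$
The second is the derivative of the first with respect to $\sigma^2$. The last is twice the negative log marginal likelihood, up to an additive constant.

**Query model.** A *query* returns $A\mathbf v$ or $B\mathbf v$ for a chosen $\mathbf v$. A matrix-matrix product with $t$ columns counts as $t$ queries. Algorithms know $\mathbf y$ and $\sigma$, may be adaptive and randomized, and work in exact arithmetic. All other computation is free.

For a given inference term, $Q(n)$ is the least number of queries that suffices to estimate it to within $\epsilon n$, with probability at least $2/3$, on every admissible input. Throughout, we fix
$$
0<\sigma\le1,\qquad 0<\epsilon\le\sigma^2,\qquad p=\sigma^{-1}\log(1/\epsilon)\ge p_0, \tag{1}
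$$
where $p_0$ is a sufficiently large absolute constant. Since $p\le\epsilon^{-1/2}\log(1/\epsilon)$, this makes $\epsilon$ smaller than any required absolute constant. Implicit constants in the proofs may depend on the fixed parameters.

**A blackbox for the whole kernel.** Define $\gamma>0$ by $\cosh\gamma=1+\sigma^2$, so that $\sigma\le\gamma\le\sqrt2\sigma$. For $x=1-\cos\theta\in[0,2]$,
$$
\log(x+\sigma^2)=\gamma-\log2-2\sum_{j\ge1}\frac{e^{-j\gamma}}{j}\cos j\theta,
\qquad
\frac1{x+\sigma^2}=\frac{1+2\sum_{j\ge1}e^{-j\gamma}\cos j\theta}{\sinh\gamma}. \tag{2}
$$
Truncation at $d=\lfloor3p\rfloor$ gives polynomials in $x$ with error at most $2e^{-d\sigma}/\sigma^2\le\epsilon/4$. For bounded $f$ and a random sign vector $\mathbf z$, the form $\mathbf z^\top f(K)\mathbf z$ has mean $\operatorname{Tr}f(K)$ and variance $O(n)$. Hence $6p$ products with $K$ estimate every inference term when $n$ is large.

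## 4 The cost of inference with product kernels

The obstruction is that one factor can hold a small matrix $U$ while the product kernel holds $U\otimes I$. A query then multiplies $U$ by one vector, whereas a product with $K$ multiplies it by many.

**Loops.** Let $N=m^2$. A *loop* consists of orthogonal *gates* $V_1,\dots,V_k\in O(N)$ and $U_1,\dots,U_k\in O(m)$. Put $\mathbf U_j=U_j\otimes I$ and
$$
W=\mathbf U_kV_k\cdots\mathbf U_1V_1 .
$$
A *gate query* multiplies one $V_j$ or $U_j$, or its transpose, by a vector.

**Lemma 1.** *Let $m,k\ge2$, $L=6k$, $n=LN$ and $\zeta=e^{-\gamma L}$. There is a fixed matrix $A$ of rank $m+1$, and for each loop a matrix $B$, such that $(A,B)$ is admissible. A product with $B$ takes two queries to each gate, and*
$$
\log|\widehat K|=n(\gamma-\log2)-2\sum_{j\ge1}\frac{\zeta^j}{j}\operatorname{Tr}W^j,
\qquad
\operatorname{Tr}\widehat K^{-1}=\frac{n+2L\sum_{j\ge1}\zeta^j\operatorname{Tr}W^j}{\sinh\gamma}. \tag{3}
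$$

For small $\zeta$, inference therefore estimates $\operatorname{Tr}W$. We prove the theorems in Appendix A and the lemmas in Appendix B.

### 4.1 Testing a loop

**Two distributions.** Under $\mathbb P_0$ all gates are independent Haar matrices, so $W$ is Haar. Define $\mathbb P_1$ by
$$
\frac{d\mathbb P_1}{d\mathbb P_0}=\phi(W)\propto\exp(16N\operatorname{Tr}W).
$$
With probability tending to one, $\operatorname{Tr}W\le N/4$ under $\mathbb P_0$ and $\operatorname{Tr}W\ge3N/4$ under $\mathbb P_1$ (Appendix A.2).

Fix an integer $s\ge10$, let $m\to\infty$, and set
$$
h=2s+1,\qquad k=2h,\qquad q=\lfloor m^{1-9/s}\rfloor .
$$

**What an algorithm learns.** Consider a deterministic algorithm that makes at most $q$ queries to each gate. It learns the gate on the span of its forward queries and of the answers to its transposed queries. By granting extra queries at the end, we make each such *known subspace* exactly $q$-dimensional.

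Let $\Pi_j$ project onto the known subspace of $V_j$. Write $V_j=\widehat V_j+\widetilde V_j$ with $\widehat V_j=V_j\Pi_j$, and likewise $U_j=\widehat U_j+\widetilde U_j$.

Under $\mathbb P_0$, given the transcript, the matrices $\widetilde V_j,\widetilde U_j$ are independent. Each is a uniform isometry from the orthogonal complement of the known subspace to the orthogonal complement of its image. This follows by induction: an informative query reveals one row or column of that isometry in suitable bases, and the rest stays uniform.

The matrices
$$
C_j=\Pi_{j+1}\mathbf U_jV_j\Pi_j
$$
measure how well successive known subspaces line up. An algorithm can make $\|C_j\|=1$ by passing a rank-one vector through $\mathbf U_j$. It cannot line up two steps in a row, because $V_{j+1}$ sends every low-rank vector far from all low-rank vectors.

**Lemma 2.** *Let $\rho=c_0\sqrt{q/m}$ for a suitable absolute constant $c_0$. With $\mathbb P_0$-probability $1-O(e^{-q})$,*
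$$
\|C_{j+1}C_j\|\le\rho\qquad(1\le j\le k-2). \tag{4}
$$

Write $W=W_2W_1$, where $W_1$ contains the gates with indices at most $h$. Let $\mathcal F$ be generated by the transcript and all of $U_1,\dots,U_k$. The event (4) belongs to $\mathcal F$.

**Lemma 3.** *Under $\mathbb P_0$, condition on $\mathcal F$ and suppose (4) holds. For large $m$, each $W_i$ can be coupled with a Haar matrix $W_i^*$ so that $\|W_i-W_i^*\|\le3(9\rho)^s$, except with probability at most $4he^{-q}$.*

**Theorem 1.** *For any adaptive randomized algorithm that makes at most $m^{1-9/s}$ queries to each gate, the total variation distance between its outputs under $\mathbb P_0$ and $\mathbb P_1$ tends to zero as $m\to\infty$.*

### 4.2 The lower bound

**Theorem 2.** *Assume (1). For each inference term and all sufficiently large $n$,*
$$
Q(n)\ge n^{1/2-500/p}.
$$
*This holds even if $A$ is a fixed, known matrix of rank at most $\sqrt n$.*

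Take $\sigma=1$, so that the condition number is at most $3$. Then for every $\delta>0$ there is a *constant* accuracy per data point at which the log determinant needs $n^{1/2-\delta}$ queries.

## 5 A matching algorithm

The algorithm first removes the large eigenvalues of both factors. It then replaces each product with $K$ by an unbiased estimate. These estimates may be very inaccurate as vectors, but they are accurate in any one fixed direction.

**Lemma 4.** *Let $(A,B)$ be admissible. Suppose we know $\mu\ge1$ and matrices $0\preceq\bar A\preceq A$ and $0\preceq\bar B\preceq B$ with $\|A-\bar A\|,\|B-\bar B\|\le\mu$. There is a random matrix $Y$ with mean $K-\bar A\circ\bar B$ that can be drawn and applied to a vector with at most $8$ queries in expectation. For all unit vectors $\mathbf u,\mathbf w$,*
$$
\mathbb E\|Y\mathbf u\|^2\le18\mu,\qquad \mathbb E(\mathbf w^\top Y\mathbf u)^2\le36\mu^{4/5}.
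$$

The saving of $\mu^{1/5}$ in the second bound can be spread over the $O(p)$ multiplications in a polynomial.

**Theorem 3.** *Assume (1). For each inference term and all sufficiently large $n$,*
$$
Q(n)\le n^{1/2-1/(80p)}.
$$

## 6 Discussion

With a blackbox for $K$, the cost of inference is proportional to $p$. With blackboxes for its factors, $p$ instead determines the exponent of $n$.

**Preconditioning and batching.** The diagonal of $K$ is known, and a column costs two queries. Theorem 2 therefore covers the pivoted Cholesky preconditioner of [1], any other preconditioner computed from the blackboxes, and every batch size.

**Low-rank factors.** If $A=\sum_c\mathbf w_c\mathbf w_c^\top$, then $K\mathbf v=\sum_c\mathbf w_c\circ B(\mathbf w_c\circ\mathbf v)$. On our hard instances this exact product takes at most $\sqrt n$ queries. For them, using it in the polynomial method of Section 3 is optimal up to a factor $n^{O(1/p)}$.

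**Limitations.** The results are asymptotic and worst-case, and we have not optimized the constants. The hard factors are Gram matrices of designed features. We prove nothing about factors known to be RBF kernels, or about methods that use their internal structure. Theorem 3 bounds queries rather than running time. The exact constant in the exponent and the range $\epsilon>\sigma^2$ remain open.

## References

[1] J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger, A. G. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. NeurIPS, 2018.

[2] S. Ubaru, J. Chen, Y. Saad. Fast estimation of tr(f(A)) via stochastic Lanczos quadrature. SIAM J. Matrix Anal. Appl., 2017.

[3] J. R. Gardner, G. Pleiss, R. Wu, K. Q. Weinberger, A. G. Wilson. Product kernel interpolation for scalable Gaussian processes. AISTATS, 2018.

[4] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. ICML, 2022.

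[5] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[6] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of Ax = b. arXiv:2602.04842.

[7] O. Shamir. A simple complexity lower bound for solving Ax = b. arXiv:2609.10874.

[8] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

[9] R. A. Meyer, W. Swartworth, D. P. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029.

[10] W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.

[11] S. Aaronson, A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. STOC, 2015.

[12] N. Bansal, M. Sinha. k-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.

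[13] E. Knill, R. Laflamme. Power of one bit of quantum information. Phys. Rev. Lett., 1998.

[14] A. W. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. Phys. Rev. Lett., 2009.

[15] S. Rangan, P. Schniter, A. K. Fletcher. Vector approximate message passing. IEEE Trans. Inf. Theory, 2019.

[16] J. Chen, R. Duan, Z. Ji, M. Ying, J. Yu. Existence of universal entangler. J. Math. Phys., 2008.

[17] D. Aldous, P. Diaconis. Strong uniform times and finite random walks. Adv. Appl. Math., 1987.

[18] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. Appl. Numer. Math., 2007.

[19] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[20] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Rev., 2011.

[21] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

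[22] E. J. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

---

# Supplementary Information

## A Analysis of the query complexity

### A.1 Proof of Theorem 1

By fixing its random seed, we may assume that the algorithm is deterministic. Its output is then $\mathcal F$-measurable. On $\mathcal F$, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is $\Lambda=\mathbb E_0[\phi(W)\mid\mathcal F]$. The total variation distance is at most $\mathbb E_0(1-\Lambda)_+$, so we only need a lower bound on $\Lambda$.

Condition on $\mathcal F$ and suppose (4) holds. The halves $W_1,W_2$ are independent, and we apply Lemma 3 to them independently. Let $\mathcal B_i$ be the event that the $i$th coupling fails, and put $\eta=3(9\rho)^s$. The function $\log\phi$ is $16N^2$-Lipschitz in the spectral norm, so
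$$
\Lambda\ge e^{-32N^2\eta}\;\mathbb E\big[\phi(W_2^*W_1^*)\,(1-\mathbf 1_{\mathcal B_1}-\mathbf 1_{\mathcal B_2})\big].
$$
The Haar mean of $\phi$ is one. Since $W_2^*$ is Haar and independent of $(W_1^*,\mathcal B_1)$, we have $\mathbb E[\phi(W_2^*W_1^*)\mathbf 1_{\mathcal B_1}]=\Pr(\mathcal B_1)$. The same holds with the indices exchanged. Thus
$$
\Lambda\ge e^{-32N^2\eta}(1-8he^{-q}).
$$
Finally, $N^2\eta=O\big(m^4(q/m)^{s/2}\big)=O(m^{-1/2})$ and $q\to\infty$. So $\Lambda\ge1-o(1)$ on the event (4), which has probability $1-o(1)$ by Lemma 2. ∎

### A.2 Proof of Theorem 2

**The trace separates the distributions.** Under $\mathbb P_0$ we have $\mathbb E(\operatorname{Tr}W)^2=1$, so $\operatorname{Tr}W\le N/4$ with probability $1-o(1)$.

By the volume bound, $O(N)$ has a $\frac12$-net of size at most $5^{N^2}$ in the spectral norm. By invariance, the set $\{\|W-I\|\le\frac12\}$ has Haar measure at least $5^{-N^2}$. On it, $\operatorname{Tr}W=N-\frac12\|W-I\|_F^2\ge7N/8$. Therefore
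$$
\mathbb P_1(\operatorname{Tr}W<3N/4)\le5^{N^2}e^{-2N^2}\to0 .
$$

**Parameters.** Let $s$ be the largest integer with $L=24s+12\le p/4$. For large $p_0$ we have $s\ge p/100\ge10$ and $L\ge p/8$. Hence $\epsilon^{\sqrt2/4}\le\zeta\le\epsilon^{1/8}$. Since $\epsilon$ is small,
$$
\zeta\le\frac1{17},\qquad
\frac{\zeta}{8L}\ge\frac{\epsilon^{\sqrt2/4+1/2}}{2\log(1/\epsilon)}>\epsilon . \tag{5}
$$
Take $m=\lfloor\sqrt{n/L}\rfloor$, so that $LN\le n\le2LN$. Pad both matrices of Lemma 1 with an identity block to reach size $n$. The padding has at most $L(2m+1)$ points, and we use a single all-ones block for $A$ in place of the identity. This leaves $K$ unchanged and gives $\operatorname{rank}A\le m+2\le\sqrt n$. The padding adds known constants to (3).

**Reduction.** Draw $\mathbf y$ uniformly from $\{\pm1\}^n$. Then $\mathbf y^\top\widehat K^{-1}\mathbf y$ has mean $\operatorname{Tr}\widehat K^{-1}$ and variance at most $2n/\sigma^4$. So, with probability $1-o(1)$, each inference term equals
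$$
a_0+\sum_{j\ge1}a_j\zeta^j\operatorname{Tr}W^j+o(n)
$$
with known coefficients. For $j\ge1$, the coefficient $a_j$ is $-2/j$, or $2L/\sinh\gamma$, or their sum. As $\sinh\gamma\le\sqrt3$, in every case $|a_1|\ge2$ and $|a_j|\le2|a_1|$.

Suppose $\Gamma$ estimates the term to within $\epsilon n$. By (5),
$$
\left|\frac{\Gamma-a_0}{a_1\zeta}-\operatorname{Tr}W\right|
\le\frac{2N\zeta}{1-\zeta}+\frac{(\epsilon+o(1))LN}{\zeta}<\frac N4 .
$$
Comparing $(\Gamma-a_0)/(a_1\zeta)$ with $N/2$ thus identifies the distribution with probability at least $2/3-o(1)$ under each of $\mathbb P_0,\mathbb P_1$.

An algorithm with at most $n^{1/2-5/s}$ queries can be simulated with at most $2n^{1/2-5/s}$ queries to each gate. For large $n$ this is less than $m^{1-9/s}$, contradicting Theorem 1. Since $5/s\le500/p$, the theorem follows. ∎

### A.3 Proof of Theorem 3

By Section 3, it suffices to estimate $\mathbf v^\top K^j\mathbf v$ to within $o(1)$ for all $j\le d\le3p$ and two unit vectors $\mathbf v$. These are the normalized label vector and a normalized random sign vector. Put $\delta=1/(75p)$ and $r=\lceil n^{1/2-\delta}\rceil$.

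**Removing large eigenvalues.** Let $\Omega$ be an $n\times2r$ standard Gaussian matrix, and let $P$ project onto the range of $A^{1/2}\Omega$. Then
$$
\bar A=A\Omega(\Omega^\top A\Omega)^+\Omega^\top A=A^{1/2}PA^{1/2}
$$
takes $2r$ queries and satisfies $0\preceq\bar A\preceq A$.

Theorem 10.6 of [20], with target rank and oversampling both $r$, gives $\mathbb E\|(I-P)A^{1/2}\|\le c\|A^{1/2}\|_F/\sqrt r$ for an absolute constant $c$. Here $\|A^{1/2}\|_F^2=n$. Treat $B$ in the same way. By Markov's inequality, with probability at least $0.9$ the hypotheses of Lemma 4 hold with $\mu$ a constant multiple of $n/r$.

**Estimating moments.** Let $K_1,\dots,K_d$ be independent, each equal to $\bar A\circ\bar B$ plus the average of $r$ independent copies of $Y$. Set $\mathbf v_0=\mathbf v$ and $\mathbf v_i=K_i\mathbf v_{i-1}$. Lemma 4 gives
$$
\mathbb E\|\mathbf v_i\|^2\le(4+18\mu/r)^i=O(n^{2\delta i}).
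$$
The error of the estimate $\mathbf v^\top\mathbf v_j$ telescopes:
$$
\mathbf v^\top\mathbf v_j-\mathbf v^\top K^j\mathbf v=\sum_{i=1}^j(K^{j-i}\mathbf v)^\top(K_i-K)\mathbf v_{i-1}.
$$
By the second bound in Lemma 4, the $i$th summand has second moment
$$
O(\mu^{4/5}/r)\cdot\mathbb E\|\mathbf v_{i-1}\|^2=O(n^{-1/10+2\delta i})=O(n^{-1/50}).
$$
So all the errors tend to zero in probability.

The expected number of queries is $O(r)$. Stopping at ten times this bound adds at most $0.1$ to the failure probability. The resulting budget is less than $n^{1/2-1/(80p)}$ for large $n$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

We define $A$ and $B$ as Gram matrices of unit feature vectors. The features of $A$ lie in a space with orthonormal basis $f_0,\dots,f_m$. The features of $B$ lie in a space with orthonormal basis
$$
e^j_{ab},\ \bar e^j_{ab},\ g^j_a,\ \bar g^j_a\qquad(j\in\mathbb Z/k,\ \ 1\le a,b\le m).
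$$
Let $V_j$ act on the span of the $\bar e^j_{ab}$, and let $U_j$ act on the span of the $\bar g^j_a$. For each $j$ there are six layers of data points, each indexed by $(a,b)$:

| Layer | Feature for $B$ | Feature for $A$ | Node vector |
|---|---|---|---|
| 1 | $(e^j_{ab}-V_j\bar e^j_{ab})/\sqrt2$ | $f_0$ | $e^j_{ab}\otimes f_0$ |
| 2 | $\bar e^j_{ab}$ | $(f_0-f_b)/\sqrt2$ | $\bar e^j_{ab}\otimes f_0$ |
| 3 | $(\bar e^j_{ab}-g^j_a)/\sqrt2$ | $f_b$ | $\bar e^j_{ab}\otimes f_b$ |
| 4 | $(g^j_a-U_j\bar g^j_a)/\sqrt2$ | $f_b$ | $g^j_a\otimes f_b$ |
| 5 | $(\bar g^j_a-e^{j+1}_{ab})/\sqrt2$ | $f_b$ | $\bar g^j_a\otimes f_b$ |
| 6 | $e^{j+1}_{ab}$ | $(f_b-f_0)/\sqrt2$ | $e^{j+1}_{ab}\otimes f_b$ |

The matrix $A$ does not depend on the gates and has rank $m+1$.

Write $B=\Phi\Phi^\top$, where the rows of $\Phi$ are the features. Computing $\Phi^\top\mathbf v$ takes one product with each $V_j$ and, after summing over $b$, one with each $U_j$. Applying $\Phi$ takes one product with each transpose.

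The $n$ node vectors are orthonormal. Let $S$ be the orthogonal operator on their span that sends each layer to the next, cyclically. Its block is $V_j$ out of layer 1, $\mathbf U_j$ out of layer 4, and the identity otherwise.

From the table, the tensor product of the two features of a point is $(I-S)/\sqrt2$ applied to its node vector. Since $K$ is the Gram matrix of these tensor products,
$$
K=\tfrac12(I-S)^\top(I-S)=I-\tfrac12(S+S^\top).
$$
In particular $\|K\|\le2$, and each eigenvalue $e^{i\theta}$ of $S$ gives the eigenvalue $1-\cos\theta$ of $K$.

We have $\operatorname{Tr}S^j=0$ unless $L$ divides $j$. The diagonal blocks of $S^L$ are conjugate to $W$, so $\operatorname{Tr}S^{jL}=L\operatorname{Tr}W^j$. Summing (2) over the eigenvalues gives (3). ∎

### B.2 Proof of Lemma 2

We first collect three bounds on random isometries.

**Lemma 5.** *Let $1\le q\le m/2$. Let $\widetilde U$ and $\widetilde V$ be uniform isometries between fixed subspaces of codimension at most $q$, in $\mathbb R^m$ and $\mathbb R^N$ respectively, extended by zero. For a large enough $c_0$, each of the following holds with probability at least $1-2e^{-q}$.*

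*(a) For fixed orthogonal projectors $P,P'$ of rank at most $q$, $\|P'(\widetilde U\otimes I)P\|\le\rho/4$.*

*(b) For fixed orthogonal projectors $P,P'$ of rank at most $qm$, $\|P'\widetilde VP\|\le\rho/4$.*

*(c) For all unit vectors $x,x'\in\mathbb R^N$ of rank at most $q$, $|\langle x',\widetilde Vx\rangle|\le\rho/4$.*

*Proof.* Concentration on each component of the orthogonal group [21, Theorem 5.17] gives, for a Haar matrix $O$ of order $\nu\ge2$ and a fixed $M$ with $\|M\|_F\le1$,
$$
\Pr(|\operatorname{Tr}(OM)|>t)\le2e^{-c\nu t^2}, \tag{6}
$$
where $c>0$ is absolute. We take $t=\rho/8$.

For (a), viewing unit vectors as matrices, $\langle x',(\widetilde U\otimes I)x\rangle=\operatorname{Tr}(\widetilde Uxx'^\top)$ and $\|xx'^\top\|_F\le1$. The norm is at most twice the maximum over $\frac14$-nets of the two unit spheres, which contain at most $9^{2q}$ pairs. Apply (6) with $\nu\ge m/2$ and take a union bound. Part (b) is the same, with $9^{2qm}$ pairs and $\nu\ge m^2/2$.

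For (c), the unit vectors of rank at most $q$ have a $\frac16$-net of size at most $54^{(2m+1)q}$ [22, Lemma 3.1]. A difference of two such vectors is a sum of two orthogonal vectors of rank at most $q$. The supremum $\beta$ and the maximum $\beta'$ over the net therefore satisfy $\beta\le\beta'+\frac{2\sqrt2}{6}\beta$, so $\beta\le2\beta'$. Apply (6) with $\nu\ge m^2/2$ and take a union bound. ∎

To prove Lemma 2, write
$$
C_{j+1}C_j=\Pi_{j+2}\,\mathbf U_{j+1}\,\widehat V_{j+1}\,\mathbf U_j\,\widehat V_j .
$$
Each of $\mathbf U_j,\mathbf U_{j+1}$ stands between two contractions of rank $q$ that are determined by the transcript. Apply Lemma 5(a) conditionally on the transcript. It shows that replacing these two matrices by $\widehat U_j\otimes I$ and $\widehat U_{j+1}\otimes I$ changes the product by at most $\rho/2$. The new product has norm at most
$$
\big\|(\widehat U_{j+1}\otimes I)\,(V_{j+1}-\widetilde V_{j+1})\,(\widehat U_j\otimes I)\big\| .
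$$
The ranges of $\widehat U_j\otimes I$ and $\widehat U_{j+1}^\top\otimes I$ have dimension $qm$ and consist of vectors of rank at most $q$.

The term with $\widetilde V_{j+1}$ is at most $\rho/4$ by Lemma 5(b), again applied conditionally. The term with $V_{j+1}$ is at most $\rho/4$ by Lemma 5(c), applied to the unconditioned Haar matrix. That bound is uniform over vectors, so adaptivity does not affect it. A union bound over $j$ completes the proof. ∎

### B.3 Proof of Lemma 3

We treat $W_1$; the proof for $W_2$ only shifts the indices. Take $m$ large enough that $9\rho<1$. Given $\mathcal F$, the $V_j$ are independent. Moreover, $V_jR$ has the same law as $V_j$ for every orthogonal $R$ that fixes the range of $\Pi_j$ pointwise.

**Two chains of frames.** Let $X_1$ be an $N\times q$ frame spanning the range of $\Pi_1$, and let $X_1'$ be an independent uniform frame. Given $X_j$ and $X_j'$, put $Z_j=\Pi_jX_j$ and take a polar decomposition
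$$
(I-\Pi_j)X_j=F_jM_j,\qquad M_j=(I-Z_j^\top Z_j)^{1/2},
$$
where $F_j$ is a frame in the kernel of $\Pi_j$. Define $Z_j',F_j',M_j'$ likewise. Choose an orthogonal $R_j$ that fixes the range of $\Pi_j$ pointwise and satisfies $R_jF_j'=F_j$. Set
$$
X_{j+1}=\mathbf U_jV_jX_j,\qquad X_{j+1}'=\mathbf U_jV_jR_jX_j' .
$$
Then $X_{h+1}=W_1X_1$. The matrix $V_jR_j$ has the law of $V_j$ whatever the past, so it is independent of $X_j'$. Hence every $X_j'$ is a uniform frame.

**The frames avoid the known subspaces.** For $j<h$,
$$
Z_{j+1}=C_jZ_j+\Pi_{j+1}\mathbf U_j\widetilde V_jX_j .
$$
Since $\widetilde V_j$ is independent of $X_j$, Lemma 5(b) bounds the last term by $\rho$. It also gives $\|Z_j'\|\le\rho$ for $j\le h$, because $X_j'$ is uniform. All these bounds hold except with probability $4he^{-q}$, and we assume them from now on. Applying the recursion twice and using (4) gives $\|Z_j\|\le3\rho$ for $3\le j\le h$.

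**The chains contract.** Let $D_j=Z_j'-Z_j$. By construction,
$$
X_{j+1}'-X_{j+1}=\mathbf U_jV_j\big(D_j+F_j(M_j'-M_j)\big). \tag{7}
$$
For $3\le j\le h$, both $M_j$ and $M_j'$ are at least $\frac{\sqrt3}{2}I$. If $\mathbf v$ is a unit eigenvector of $M_j'-M_j$ with eigenvalue $\lambda$, then $\mathbf v^\top(M_j'^2-M_j^2)\mathbf v=\lambda\,\mathbf v^\top(M_j'+M_j)\mathbf v$. Consequently,
$$
\|M_j'-M_j\|\le\frac{\|Z_j'^\top Z_j'-Z_j^\top Z_j\|}{\sqrt3}\le\frac{4\rho}{\sqrt3}\|D_j\|\le3\rho\|D_j\| .
$$
So (7) has norm at most $\frac32\|D_j\|$. For $j<h$, projecting it gives $D_{j+1}=C_jD_j+E_j$ with $\|E_j\|\le3\rho\|D_j\|$. By (4), for $3\le j\le h-2$,
$$
\|D_{j+2}\|\le\|C_{j+1}C_j\|\,\|D_j\|+\|E_j\|+\|E_{j+1}\|\le9\rho\|D_j\| .
$$
Since $\|D_3\|\le4\rho$ and $h=2s+1$,
$$
\Delta:=\|X_{h+1}'-X_{h+1}\|\le\tfrac32\cdot4\rho\,(9\rho)^{s-1}\le(9\rho)^s .
$$

**From frames to matrices.** Abbreviate $X=X_{h+1}$ and $X'=X_{h+1}'$, and choose an orthogonal $O$ with $OX=X'$. When $\Delta<1$ we can arrange $\|O-I\|\le3\Delta$, as follows. Complete $X$ to an orthogonal matrix by a frame $X_\perp$. The matrix $(I-X'X'^\top)X_\perp$ is within $\Delta$ of $X_\perp$. Its polar factor $X_\perp'$ is therefore within $2\Delta$ of $X_\perp$, and is orthogonal to $X'$. Take $O=X'X^\top+X_\perp'X_\perp^\top$.

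Finally, let $R$ be independent of everything else and uniform among orthogonal matrices with $RX_1=X_1$. Then $W_1R$ has the law of $W_1$. The matrix $OW_1R$ sends $X_1$ to a uniform frame, and its law is invariant under right multiplication by the stabilizer of $X_1$. Hence it is Haar. The pair $(W_1R,\,OW_1R)$ is the required coupling. ∎

### B.4 Proof of Lemma 4

**Levels.** Put $\mu_\ell=4^{-\ell}\mu$ and
$$
A_0=A-\bar A,\qquad A_{\ell+1}=A_\ell-A_\ell^2/\mu_\ell .
$$
Define $B_\ell$ in the same way. By induction, $0\preceq A_\ell\preceq\mu_\ell I$, and a product with $A_\ell$ takes $2^\ell$ queries. For independent standard Gaussian vectors $\mathbf g,\mathbf g_i$, the vector $\bar A^{1/2}\mathbf g+\sum_{i<\ell}\mu_i^{-1/2}A_i\mathbf g_i$ has law $\mathcal N(0,A-A_\ell)$. It takes fewer than $2^\ell$ queries.

Telescoping $(A-A_\ell)\circ(B-B_\ell)$ gives
$$
K-\bar A\circ\bar B=\sum_{\ell\ge0}\Big[(A_\ell-A_{\ell+1})\circ(B-B_\ell)+(B_\ell-B_{\ell+1})\circ(A-A_{\ell+1})\Big].
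$$
Each of the two terms at level $\ell$ has the form $T=G\circ H$, where $0\preceq G\preceq\mu_\ell I$ and $H\succeq0$ has diagonal at most one. By the Schur product theorem, $0\preceq T\preceq\mu_\ell I$, and the sum of all terms is at most $K\preceq2I$.

**The estimator.** Select one term, giving each term at level $\ell$ probability $3^{-\ell-1}$. Draw $\mathbf z\sim\mathcal N(0,H)$ and set
$$
Y=3^{\ell+1}J,\qquad J=\operatorname{diag}(\mathbf z)\,G\operatorname{diag}(\mathbf z).
$$
Given the selected term, $\mathbb EJ=T$, so $Y$ has the stated mean. Drawing $\mathbf z$ and applying $G$ takes at most $4\cdot2^\ell$ queries, which is at most $8$ in expectation.

**Second moments.** Centered jointly Gaussian variables satisfy $\mathbb E\xi^2\xi'^2\le3\,\mathbb E\xi^2\,\mathbb E\xi'^2$. Applying this to each coordinate of $J\mathbf u$ gives
$$
\mathbb E\|J\mathbf u\|^2\le3\,\mathbf u^\top(G^2\circ H)\mathbf u\le3\mu_\ell\,\mathbf u^\top T\mathbf u .
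$$
Summing over the terms, $\mathbb E\|Y\mathbf u\|^2\le\sum_T9\cdot3^\ell\mu_\ell\,\mathbf u^\top T\mathbf u\le18\mu$.

Next, $J\succeq0$, and both $\mathbf u^\top J\mathbf u$ and $\mathbf w^\top J\mathbf w$ are sums of squares of linear forms in $\mathbf z$. Therefore
$$
\mathbb E(\mathbf w^\top J\mathbf u)^2\le\mathbb E\big[(\mathbf w^\top J\mathbf w)(\mathbf u^\top J\mathbf u)\big]\le3\|T\|\,\mathbf u^\top T\mathbf u .
$$
Since $4^{4/5}>3$, we have $\|T\|\le\min(2,\mu_\ell)\le2\mu_\ell^{4/5}\le2\cdot3^{-\ell}\mu^{4/5}$. Summing over the terms,
$$
\mathbb E(\mathbf w^\top Y\mathbf u)^2\le\sum_T18\mu^{4/5}\,\mathbf u^\top T\mathbf u\le36\mu^{4/5}.\qquad∎
$$
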